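# A DIRECT PROOF OF THE IMAGE REGULARITY CRITERION FOR EXACT GERSTEWITZ PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns scalar optimization problems constrained by a closed convex cone with nonempty interior. Yao, Tammer and Günther proved that their Gerstewitz penalty function is exact at a solution if and only if the closed conical hull of the extended image misses the positive objective axis. We give a short, self-contained proof. For the largest admissible set in the Gerstewitz function, a feasible point minimizes the penalty function precisely when the image misses an explicit open cone, and both implications follow in a few lines. No norm is needed, so the constraint may take values in any real topological vector space. The accompanying saddle point theorem is also derived from the definitions.

**Keywords.** Dilating cone; Exact penalty function; Gerstewitz function; Image space analysis; Regularity condition; Saddle point.

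## 1. Introduction

Exact penalization, which goes back to Eremin [1] and Zangwill [2], turns a solution of a constrained problem into a solution of an unconstrained one. This is possible only under some regularity of the problem, and it is natural to look for conditions that are both necessary and sufficient. For penalties given by a distance function, Burke [3] identified calmness as such a condition. See [4] for general linear penalty functions and [5] for a recent treatment of cone constraints in normed spaces.

Image space analysis [6] expresses regularity by the disjointness of two sets in the space of objective and constraint values. In the notation of Section 2, the condition of interest here is

$$\operatorname{cl}\operatorname{cone}\mathscr E\cap\mathscr H_u=\emptyset. \tag{1.1}$$

Its connection with exact penalties was studied in [7, 8] for finite-dimensional constraints. Yao, Tammer and Günther [9] treated constraints given by a closed, convex, pointed cone with nonempty interior in a Banach space. They built a penalty function from the Gerstewitz function [10, 11] and proved that its exactness at a solution is equivalent to (1.1); see [9, Theorem 4.5]. Their proof argues by contradiction along sequences in both directions. It uses a comparison lemma for penalty parameters, as well as the continuity, translation, monotonicity and homogeneity properties of the Gerstewitz function.

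The closest later work is that of Peng, Kasimbeyli, Flores-Bazán and Yao [12]. For finitely many equality or inequality constraints, they characterize the exactness of a Euclidean norm penalty by a condition of type (1.1), and they note the correspondence with [9] in their Remark 3.12. Their separation result for epigraphs [12, Theorem 2.9] uses circular cones and the compactness of the unit sphere. To reach the theorem of [9] through a distance penalty, one needs such a characterization for general cones, together with a two-sided comparison of the distance and Gerstewitz penalties.

The purpose of this paper is to prove [9, Theorem 4.5] without these intermediate steps. We use the open cone

$$\mathscr H_e=\{(u,v): u>0,\ v+ue\in\operatorname{int}K_Z\},$$

where $e$ is the constraint component of the direction in the Gerstewitz function. For the parameters that matter, the points that improve the penalized objective are exactly those whose images lie in $\mathscr H_e$. One implication then holds because the complement of $\mathscr H_e$ is a closed cone. The other reduces to the identity $u(1,-e)=(u,v)-(0,v+ue)$. The proof needs no estimates, comparison lemma, value function or separation theorem.

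Several ingredients come from earlier work. Enlarging a cone while keeping it disjoint from the image is the idea of Henig's proper efficiency [13], and our argument is analogous to the passage between his notion and Benson's [14]. Enclosing the image in a closed cone is a standard step, used for instance in [12, Theorem 2.9]. The largest admissible set $A_0$ is taken from [9], and formula (3.2) is the usual description of the sublevel sets of a Gerstewitz function [11]. Everything needed from these sources is proved below.

Section 2 fixes the notation. Section 3 introduces the separation functions and the cone $\mathscr H_e$. Section 4 proves the exact penalty theorem, followed by its local version and the saddle point theorem of [9]. Section 5 concludes the paper.

## 2. Preliminaries

Throughout, $X$ is a nonempty set, $Z$ is a real topological vector space, and $K_Z\subseteq Z$ is a closed convex cone with nonempty interior. This includes the setting of [9]. We write $\mathbb R_+=[0,\infty)$, $\mathbb R_{++}=(0,\infty)$ and $\operatorname{cone}S=\{ts:t\ge0,\ s\in S\}$. As for every such cone,

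$$K_Z+\operatorname{int}K_Z\subseteq\operatorname{int}K_Z,\qquad t\operatorname{int}K_Z=\operatorname{int}K_Z\ \ (t>0),\qquad \operatorname{cl}\operatorname{int}K_Z=K_Z. \tag{2.1}$$

For arbitrary maps $f:X\to\mathbb R$ and $g:X\to Z$, consider the problem

$$\min\{f(x):x\in\mathscr R\},\qquad \mathscr R:=\{x\in X:g(x)\in K_Z\}. \tag{P}$$

Given $\bar x\in X$, put

$$\mathscr K:=\{(f(\bar x)-f(x),\,g(x)):x\in X\},\qquad \mathscr H:=\mathbb R_{++}\times K_Z,$$

$$\mathscr E:=\mathscr K-\operatorname{cl}\mathscr H,\qquad \mathscr H_u:=\mathbb R_{++}\times\{0_Z\}.$$

The sets $\mathscr K$ and $\mathscr E$ are the image and the extended image of (P). Note that

$$\operatorname{int}\mathscr H=\mathbb R_{++}\times\operatorname{int}K_Z,\qquad \operatorname{cl}\operatorname{int}\mathscr H=\operatorname{cl}\mathscr H=\mathbb R_+\times K_Z.$$

## 3. Nonlinear Separation Functions

Following [9], let $\mathscr A$ be the family of nonempty closed sets $A\subsetneq\mathbb R\times Z$ such that

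$$A-\operatorname{int}\mathscr H\subseteq\operatorname{int}A\qquad\text{and}\qquad\operatorname{int}A\cap\mathscr H=\emptyset. \tag{3.1}$$

The parameter set is $\Pi:=\mathscr A\times\mathbb R_{++}\times\operatorname{int}K_Z$. The Gerstewitz function with parameter $\pi=(A,\alpha,e)\in\Pi$ is

$$\xi_\pi(y):=\inf\{\lambda\in\mathbb R:\ y-\lambda(\alpha,e)\in A\},\qquad y\in\mathbb R\times Z.$$

The set under the infimum is closed. By (3.1), if it contains $\lambda$, then it contains every larger number. Hence, for all $\lambda\in\mathbb R$,

$$\xi_\pi(y)\le\lambda\iff y-\lambda(\alpha,e)\in A. \tag{3.2}$$

This is the only property of $\xi_\pi$ needed for the exact penalty theorem. We also need the following fact about $\mathscr A$, which is [9, Lemma 3.1].

**Lemma 3.1.** *The set $A_0:=(\mathbb R\times Z)\setminus\operatorname{int}\mathscr H$ is the largest member of $\mathscr A$.*

*Proof.* The set $A_0$ is closed, contains the origin, and is not the whole space. Since $\operatorname{int}\mathscr H$ is closed under addition, the open set $A_0-\operatorname{int}\mathscr H$ lies in $A_0$, hence in $\operatorname{int}A_0$. Moreover, $\operatorname{int}A_0$ is the complement of $\operatorname{cl}\mathscr H$. Thus $A_0\in\mathscr A$. If some $A\in\mathscr A$ contained a point $h\in\operatorname{int}\mathscr H$, then $h/2=h-h/2\in\operatorname{int}A\cap\mathscr H$, contrary to (3.1). □

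For $e\in\operatorname{int}K_Z$, define

$$\mathscr H_e:=\{(u,v)\in\mathbb R\times Z:\ u>0,\ v+ue\in\operatorname{int}K_Z\}.$$

This set is open and does not contain the origin. By (2.1),

$$\mathscr H\subseteq\mathscr H_e,\qquad t\mathscr H_e=\mathscr H_e\ \ (t>0),\qquad \mathscr H_e+\operatorname{cl}\mathscr H\subseteq\mathscr H_e. \tag{3.3}$$

## 4. Image Regularity Conditions

The two conditions considered in [9] are

$$\operatorname{cl}\mathscr E\cap\mathscr H_u=\emptyset \tag{IRC1}$$

and the stronger

$$\operatorname{cl}\operatorname{cone}\mathscr E\cap\mathscr H_u=\emptyset. \tag{IRC2}$$

We begin with (IRC2). The penalty function of [9] is

$$L^P(x,\pi):=f(x)-\min\{\xi_\pi(0,g(x)),\,0\},\qquad (x,\pi)\in X\times\Pi,$$

and its parameters are ordered by

$$(A,\alpha,e)\succeq_P(\bar A,\bar\alpha,\bar e)\iff A\supseteq\bar A,\quad\alpha\le\bar\alpha,\quad\bar e-e\in K_Z.$$

**Definition 4.1.** The function $L^P$ is *exact* at $\bar x\in\mathscr R$ if there is $\bar\pi\in\Pi$ such that $\bar x$ minimizes $L^P(\cdot,\pi)$ over $X$ for every $\pi\in\Pi$ with $\pi\succeq_P\bar\pi$.

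**Remark 4.1.** In [9, Definition 4.3], this requirement is imposed when $\bar x$ solves (P), and the theorem there is to be read for such points. At these points the two definitions coincide. We do not need to assume optimality: at a feasible point that is not optimal, both statements in the next theorem are false.

**Theorem 4.1** (cf. [9, Theorem 4.5])**.** *Under the assumptions of Section 2, let $\bar x\in\mathscr R$. Then $L^P$ is exact at $\bar x$ if and only if* (IRC2) *holds.*

*Proof.* Consider a parameter of the form $\pi=(A_0,\alpha,e)$. For $x\in X$ and $u\in\mathbb R$, formula (3.2) gives

$$
\begin{aligned}
L^P(x,\pi)<f(x)+u&\iff u>0\ \text{ and }\ \xi_\pi(0,g(x))>-u\\
&\iff u>0\ \text{ and }\ (u\alpha,\,g(x)+ue)\notin A_0\\
&\iff (u,g(x))\in\mathscr H_e.
\end{aligned}
$$

For $x=\bar x$, the last condition just says $u>0$, so $L^P(\bar x,\pi)=f(\bar x)$. Taking $u=f(\bar x)-f(x)$ for arbitrary $x$, we obtain

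$$\bar x\text{ minimizes }L^P(\cdot,(A_0,\alpha,e))\iff\mathscr K\cap\mathscr H_e=\emptyset. \tag{4.1}$$

Suppose that $L^P$ is exact at $\bar x$, with $\bar\pi=(A,\alpha,e)$. By Lemma 3.1, $(A_0,\alpha,e)\succeq_P\bar\pi$, so (4.1) places $\mathscr K$ in the complement of $\mathscr H_e$. By (3.3), this complement is a closed cone that is stable under subtracting elements of $\operatorname{cl}\mathscr H$. It therefore contains $\operatorname{cl}\operatorname{cone}\mathscr E$. Since $\mathscr H_u\subseteq\mathscr H_e$, (IRC2) follows.

Conversely, suppose that (IRC2) holds. Then $(1,0_Z)\notin\operatorname{cl}\operatorname{cone}\mathscr E$. Hence a sufficiently small positive multiple $\bar e$ of an interior point of $K_Z$ satisfies

$$(1,-\bar e)\notin\operatorname{cone}\mathscr E.$$

Put $\bar\pi:=(A_0,1,\bar e)$. By Lemma 3.1, every $\pi\succeq_P\bar\pi$ has the form $(A_0,\alpha,e)$ with $\bar e-e\in K_Z$. A point $(u,v)\in\mathscr K\cap\mathscr H_e$ would satisfy $u>0$ and $v+u\bar e=(v+ue)+u(\bar e-e)\in K_Z$. This would give

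$$u\,(1,-\bar e)=(u,v)-(0,\,v+u\bar e)\in\mathscr E,$$

contrary to the choice of $\bar e$. By (4.1), $\bar x$ minimizes $L^P(\cdot,\pi)$. □

**Remark 4.2.** The local version in [9, Remark 4.1] follows as well. Let $X$ be normed, let $\bar x\in\mathscr R$, and let $\mathscr E^\delta$ be the extended image obtained by replacing $X$ with the ball $B(\bar x,\delta)$. If $\operatorname{cl}\operatorname{cone}\mathscr E^\delta\cap\mathscr H_u=\emptyset$ for some $\delta>0$, then Theorem 4.1, applied on this ball, gives $\bar\pi$ such that $\bar x$ is a local minimizer of $L^P(\cdot,\pi)$ for all $\pi\succeq_P\bar\pi$. The converse holds even if the radius of local minimality depends on $\pi$, because our derivation of (IRC2) uses only one parameter.

We turn to the saddle point theorem of [9], which is independent of Theorem 4.1. Here we keep the two ideas of the original proof, namely the choice $\bar A=\operatorname{cl}\mathscr E$ and the rescaling of $(\alpha,e)$, and apply them directly through (3.2).

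First, each $\xi_\pi$ is finite. Indeed, let $\pi=(A,\alpha,e)$, put $k=(\alpha,e)$, and choose $a\in A$ and $b\notin A$. Given $y$, both $a-y+tk$ and $y-b+tk$ lie in $\operatorname{int}\mathscr H$ for large $t$. By (3.1), $y-tk\in A$ and $y+tk\notin A$, so $-t<\xi_\pi(y)\le t$.

The Lagrange-type function of [9], with reference point $\bar x$ and a fixed $\hat\pi\in\Pi$, is

$$L(x,\pi):=\xi_{\hat\pi}(f(\bar x),0_Z)-\xi_\pi(f(\bar x)-f(x),\,g(x)).$$

**Definition 4.2.** A pair $(\bar x,\bar\pi)\in X\times\Pi$ is a *KKT saddle point with reference point $\bar x$* if $\xi_{\bar\pi}>0$ on $\mathscr H_u$ and

$$\forall x\in X,\ \forall\pi\in\Pi:\qquad L(\bar x,\pi)\le L(\bar x,\bar\pi)\le L(x,\bar\pi).$$

With $\bar y:=(0,g(\bar x))\in\mathscr K$, these inequalities read

$$\forall y\in\mathscr K,\ \forall\pi\in\Pi:\qquad \xi_{\bar\pi}(y)\le\xi_{\bar\pi}(\bar y)\le\xi_\pi(\bar y). \tag{4.2}$$

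Since (IRC2) implies (IRC1), the next statement contains both parts of [9, Theorem 4.4].

**Theorem 4.2.** *Under the assumptions of Section 2, let $\bar x\in X$. There is $\bar\pi\in\Pi$ such that $(\bar x,\bar\pi)$ is a KKT saddle point with reference point $\bar x$ if and only if $\bar x\in\mathscr R$ and* (IRC1) *holds.*

*Proof.* Suppose that $\bar x\in\mathscr R$ and (IRC1) holds. The nonempty closed set $\bar A:=\operatorname{cl}\mathscr E$ satisfies $\bar A-\operatorname{cl}\mathscr H\subseteq\bar A$. Thus the open set $\bar A-\operatorname{int}\mathscr H$ lies in $\operatorname{int}\bar A$. Also $\bar A\cap\mathscr H=\emptyset$, since $(u,v)\in\bar A\cap\mathscr H$ would give $(u,0_Z)\in\bar A\cap\mathscr H_u$. Hence $\bar A\in\mathscr A$.

Take any $\bar\pi\in\Pi$ with first component $\bar A$. By (3.2), $\xi_{\bar\pi}\le0$ on $\mathscr K$ and $\xi_{\bar\pi}>0$ on $\mathscr H_u$. For every $\pi=(A,\alpha,e)\in\Pi$ and $t>0$, the point $\bar y+t(\alpha,e)$ lies in $\operatorname{int}\mathscr H$, hence outside $A$ by Lemma 3.1. Therefore $\xi_\pi(\bar y)\ge0$. In particular, $\xi_{\bar\pi}(\bar y)=0$, and (4.2) follows.

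Conversely, let $(\bar x,\bar\pi)$ be such a saddle point, and let $\bar A$ be the first component of $\bar\pi$. Dividing $(\alpha,e)$ by $s>0$ multiplies $\xi_\pi$ by $s$. So (4.2) gives $\xi_{\bar\pi}(\bar y)\le s\,\xi_\pi(\bar y)$ for all $s>0$ and $\pi\in\Pi$. Letting $s\to0$ and $s\to\infty$, we get

$$\xi_{\bar\pi}(\bar y)\le0\le\xi_\pi(\bar y).$$

For $\pi=(A_0,\alpha,e)$, the right inequality and (3.2) yield $g(\bar x)+te\in\operatorname{int}K_Z$ for all $t>0$, so $\bar x\in\mathscr R$. The left inequality, (4.2) and (3.2) yield $\mathscr K\subseteq\bar A$. As $\bar A$ is closed, (3.1) gives $\bar A-\operatorname{cl}\mathscr H\subseteq\bar A$, and thus $\operatorname{cl}\mathscr E\subseteq\bar A$. Finally, $\bar A\cap\mathscr H_u=\emptyset$ because $\xi_{\bar\pi}>0$ on $\mathscr H_u$. This proves (IRC1). □

## 5. Conclusions

For a feasible point of a problem constrained by a closed convex cone with nonempty interior, both (IRC2) and the exactness of the Gerstewitz penalty function say that the image $\mathscr K$ misses $\mathscr H_e$ for some $e\in\operatorname{int}K_Z$. This proves the exact penalty theorem of [9] from the sublevel formula (3.2) and the maximality of $A_0$. The argument also covers the local version, and it requires neither a norm on $Z$ nor pointedness of $K_Z$.

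## References

[1] I.I. Eremin, The penalty method in convex programming, Soviet Math. Dokl. 8 (1967), 459-462.

[2] W.I. Zangwill, Non-linear programming via penalty functions, Management Sci. 13 (1967), 344-358.

[3] J.V. Burke, Calmness and exact penalization, SIAM J. Control Optim. 29 (1991), 493-497.

[4] M.V. Dolgopolik, A unifying theory of exactness of linear penalty functions, Optimization 65 (2016), 1167-1202.

[5] F. García-Castaño, M.Á. Melguizo-Padial, Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization, arXiv:2607.13495, 2026.

[6] F. Giannessi, Constrained Optimization and Image Space Analysis, Volume 1: Separation of Sets and Optimality Conditions, Springer, New York, 2005.

[7] P.H. Dien, G. Mastroeni, M. Pappalardo, P.H. Quang, Regularity conditions for constrained extremum problems via image space, J. Optim. Theory Appl. 80 (1994), 19-37.

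[8] S. Zhu, Image space analysis to Lagrange-type duality for constrained vector optimization problems with applications, J. Optim. Theory Appl. 177 (2018), 743-769.

[9] C. Yao, C. Tammer, C. Günther, Image regularity conditions based on nonconvex separation with applications, J. Nonlinear Var. Anal. 9 (2025), 481-498.

[10] C. Gerth (Tammer), P. Weidner, Nonconvex separation theorems and some applications in vector optimization, J. Optim. Theory Appl. 67 (1990), 297-320.

[11] C. Tammer, P. Weidner, Scalarization and Separation by Translation Invariant Functions, Springer, Cham, 2020.

[12] J.-W. Peng, R. Kasimbeyli, F. Flores-Bazán, J.-C. Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844, 2026.

[13] M.I. Henig, Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982), 387-407.

[14] H.P. Benson, An improved definition of proper efficiency for vector maximization with respect to cones, J. Math. Anal. Appl. 71 (1979), 232-241.
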